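\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\eeig}{\varepsilon_{\mathrm{eig}}}
\newcommand{\etr}{\varepsilon_{\mathrm{tr}}}

\begin{document}

\title{On the coverage of confidence intervals for eigenvectors and precision matrices: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bars for an eigendecomposition or a precision matrix can be obtained by propagating a perturbation bound for the empirical covariance matrix. Popordanoska, Tiulpin, Bounliphone and Blaschko built such intervals from a covariance formula for U-statistics, derived by a computer-assisted division into seven cases, and a Gaussian norm bound. We give a short, self-contained proof that their intervals are valid. One orthogonal decomposition replaces the seven cases. The norm bound is false as stated, but an individual interval does not need it: the intermediate value theorem gives asymptotic coverage with the original constants at every confidence level. For simultaneous coverage we justify their larger trace radius at all confidence levels of at least $84.3\%$. This step is an inequality of Bakirov on Gaussian quadratic forms, which we prove by the second derivative test, without the Laplace transforms and unimodality theory of the existing approach. We assume finite fourth moments and show that finite variance is not enough.
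\end{abstract}

\noindent\textbf{Keywords:} confidence intervals, eigenvectors, precision matrix, U-statistics, Gaussian quadratic forms

\section{Introduction}

Principal components and partial correlations are computed from an empirical covariance matrix $\hat\Sigma$, and they inherit its sampling error. From $n$ independent observations in a fixed dimension $p$, one would like intervals for the entries of the eigenvectors of the population covariance $\Sigma$, and for the entries of $\Theta=\Sigma^{-1}$, without assuming Gaussian data.

\citet{PTBB}, hereafter PTBB, construct such intervals in time linear in $n$. Their argument has three steps. Their Theorem~2 computes the covariance of $\hat\Sigma$. Their Lemma~1 converts it into a bound $\|\hat\Sigma-\Sigma\|_2\le\varepsilon$, where the radius $\varepsilon$ is based on either the largest eigenvalue or the trace of that covariance. Their Proposition~1 and an inversion bound then turn $\varepsilon$ into intervals.

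The middle step cannot be kept as it stands. With the eigenvalue radius it fails even for Gaussian data at the $95\%$ level, and with the trace radius it fails at low confidence levels. We bypass it. An interval that contains $\psi(S)$ for all $S$ within $\varepsilon$ of $\hat\Sigma$ covers $\psi(\Sigma)$ as soon as this ball meets the level set $\{\psi=\psi(\Sigma)\}$. To first order, that event involves a single Gaussian variable.

After reviewing earlier work, we do the following in Sections~\ref{sec:cov}--\ref{sec:prec}.
\begin{enumerate}
\item We prove Theorem~2, Proposition~1 and the inversion bound of PTBB in full (Theorem~\ref{thm:cov}, Propositions~\ref{prop:vec} and~\ref{prop:prec}).
\item We prove that each interval, with the eigenvalue radius, has asymptotic coverage at least $1-\delta$ for every $\delta\in(0,1)$ (Theorems~\ref{thm:vec}(a) and~\ref{thm:prec}(a)). For the eigendecomposition, the eigenvalue in question is assumed simple.
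\item We prove that with the trace radius and $\delta\le0.157$ the norm bound holds, so that all intervals cover simultaneously (Theorems~\ref{thm:norm}, \ref{thm:vec}(b) and~\ref{thm:prec}(b)).
\end{enumerate}
Section~\ref{sec:ex} gives counterexamples to the stronger claims. The proofs use only calculus, basic linear algebra and the classical limit theorems for i.i.d.\ sums.

\section{Related work}

The relevant literature concerns moments of sample covariances, perturbation of eigenvectors, and tails of Gaussian quadratic forms.

The seven cases and the two radii already appear in \citet{BB}. The exact covariance of $\hat\Sigma$ and its unbiased estimation are classical \citep{Browne,McCullagh}, and the decomposition we use is that of \citet{Hoeffding}, written out for one kernel. Theorem~\ref{thm:cov} therefore shortens PTBB by known means.

Proposition~\ref{prop:vec} follows PTBB in combining the inequality of \citet{Weyl} with the eigenvector-eigenvalue identity. We include the standard proofs of both, the latter being the adjugate proof in \citet[Section~2.1]{DPTZ}. That a region calibrated with one degree of freedom projects onto valid intervals for smooth scalar parameters is the principle behind profile likelihood; see \citet{Uusipaikka}, and \citet{KMS} for a general theory of projected intervals. Lemma~\ref{lem:one} applies this principle to the radius of PTBB.

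Lemma~\ref{lem:tail} is due to \citet{Bakirov89,Bakirov95}, and \citet{SB} found its exact range of validity. The established method proves more, namely monotonicity under majorization, and takes several pages. In the version of \citet{RS}, followed by \citet{Hallman}, one differentiates a Laplace transform and invokes the unimodality of gamma convolutions. The threshold then comes from a second extremal problem, for the position of a mode. Our proof needs none of these steps. It uses the heat equation as in \citet{Plackett}, and differential identities known for the Bingham integral \citep{SK}. We are not aware of an earlier derivation of the inequality from these identities.

\section{Bounding the error of the empirical covariance matrix}\label{sec:cov}

\subsection{One formula for the covariance of the estimator}

Let $x_1,\dots,x_n$ be independent copies of $X\in\mathbb R^p$, with $\E|X|^4<\infty$. Put $Y=X-\E X$, $y_r=x_r-\E X$ and $\hat y_r=x_r-\bar x$, so that $\hat\Sigma=\frac1{n-1}\sum_r\hat y_r\hat y_r^T$. This is the U-statistic with kernel $h(x,x')=\frac12(x-x')(x-x')^T$. Let $m_{ij}$ and $m_{ijkl}$ be the averages over $r$ of $\hat y_{ri}\hat y_{rj}$ and $\hat y_{ri}\hat y_{rj}\hat y_{rk}\hat y_{rl}$, and set
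\[
\Gamma_{ij,kl}=\Cov(Y_iY_j,Y_kY_l),\qquad \hat\Gamma_{ij,kl}=m_{ijkl}-m_{ij}m_{kl}.
\]
As matrices, $\Gamma$ and $\hat\Gamma$ are indexed by the pairs $i\le j$. For symmetric $A$ we write $U(A)=(A_{ij})_{i\le j}$.

\begin{theorem}[Covariance of $\hat\Sigma$; Theorem~2 of PTBB]\label{thm:cov}
For any $i,j,k,l$, distinct or not, let $\zeta_1=\Cov\big(\E[h_{ij}(x_1,x_2)\mid x_1],\,\E[h_{kl}(x_1,x_2)\mid x_1]\big)$. Then $\zeta_1=\Gamma_{ij,kl}/4$ and
\begin{equation}\label{eq:cov}
\Cov(\hat\Sigma_{ij},\hat\Sigma_{kl})
=\frac{\Gamma_{ij,kl}}{n}+\frac{\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}}{n(n-1)}
=\binom n2^{-1}2(n-2)\zeta_1+O(n^{-2}).
\end{equation}
Each entry of $\hat\Gamma$ is computable in time $O(n)$, and $\hat\Gamma\to\Gamma$ almost surely. Moreover, $\sqrt n(\hat\Sigma-\Sigma)$ converges in law to a symmetric matrix $G$ with $U(G)\sim\mathcal N(0,\Gamma)$.
\end{theorem}

\begin{proof}
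From $(n-1)\hat\Sigma=\sum_ry_ry_r^T-\frac1n\sum_{r,s}y_ry_s^T$ we get
\[
\hat\Sigma-\Sigma=\frac1n\sum_r(y_ry_r^T-\Sigma)-\frac1{n(n-1)}\sum_{r<s}(y_ry_s^T+y_sy_r^T).
\]
The summands are centered, and distinct summands are uncorrelated: two from the first sum are independent, and any other product is linear in some $y_s$. A summand of the first sum has covariance $\Gamma_{ij,kl}$, and one of the second has covariance $2(\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk})$. Adding gives the first equality in \eqref{eq:cov}. Since $\E[h(x_1,x_2)\mid x_1]=\frac12(y_1y_1^T+\Sigma)$, we have $\zeta_1=\Gamma_{ij,kl}/4$, which gives the second.

Each entry of $\hat\Gamma$ is a fixed polynomial in empirical moments of order at most four, which gives its cost and, by the law of large numbers, its limit. Finally, the second term of the decomposition has variance $O(n^{-2})$, and the central limit theorem applies to the first.
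\end{proof}

The seven formulas of PTBB are the expansions of $\Gamma_{ij,kl}/4$ in raw moments, one for each pattern of equal indices. Their empirical versions therefore all equal $\hat\Gamma_{ij,kl}/4$. This plug-in estimate is biased, and Appendix~\ref{app} gives an exactly unbiased estimate of \eqref{eq:cov} at the same cost.

\begin{Def}[The radii of PTBB]
For $\delta\in(0,1)$ let $z=\Phi^{-1}(1-\delta/2)$, where $\Phi$ is the standard normal distribution function. With $\hat C=\frac{n-2}{n(n-1)}\hat\Gamma$, put
\[
\eeig=z\sqrt{2\lambda_{\max}(\hat C)},\qquad \etr=z\sqrt{2\Tr\hat C}.
\]
Let $\Ball(\varepsilon)$ be the set of symmetric $S$ with $\|S-\hat\Sigma\|_2\le\varepsilon$. A statement holds \emph{at level $1-\delta$} if the lower limit of its probability as $n\to\infty$ is at least $1-\delta$.
\end{Def}

From now on we assume $\Gamma\neq0$; PTBB likewise assume positive variances. Only the property $n\hat C\to\Gamma$ will be used, so the exact covariance \eqref{eq:cov} may replace $\hat C$. The letters $g,g_1,g_2,\dots$ denote independent standard normal variables.

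\subsection{Covering one parameter}

\begin{lemma}\label{lem:one}
Let $\psi$ be a smooth real function on the symmetric matrices near $\Sigma$, with non-zero gradient at $\Sigma$. For every $\delta\in(0,1)$, at level $1-\delta$ there is an $S\in\Ball(\eeig)$ with $\psi(S)=\psi(\Sigma)$.
\end{lemma}

\begin{proof}
Scale $\psi$ so that its gradient $B$ at $\Sigma$ has $\|B\|_F=1$, and let $\sigma^2=2\lambda_{\max}(\Gamma)$. The matrices $\hat\Sigma\pm\eeig B$ lie in $\Ball(\eeig)$. By Taylor's formula and Theorem~\ref{thm:cov}, jointly for the two signs,
\[
\sqrt n\,\big(\psi(\hat\Sigma\pm\eeig B)-\psi(\Sigma)\big)\xrightarrow{\ d\ }\Tr(BG)\pm z\sigma .
\]
Here $\Tr(BG)=b^TU(G)$ with $|b|^2=\sum_iB_{ii}^2+4\sum_{i<j}B_{ij}^2\le2$, so it is a centered normal variable of variance at most $\sigma^2$. The two limits thus have strictly opposite signs with probability at least $\Pr(|g|<z)=1-\delta$. Apply the intermediate value theorem on the segment joining the two matrices.
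\end{proof}

\subsection{Covering the whole matrix}

This subsection is needed only for simultaneous coverage.

\begin{lemma}[Bakirov's inequality]\label{lem:tail}
If $w_i\ge0$, $\sum_{i=1}^dw_i=1$ and $t\ge2$, then $\Pr(\sum_iw_ig_i^2>t)\le\Pr(g^2>t)$.
\end{lemma}

\begin{proof}
By continuity we may take $t>2$. Let $w$ maximize the continuous function $F(w)=\Pr(\sum_iw_ig_i^2>t)$ on the simplex. Discard its zero coordinates, and suppose for a contradiction that $d\ge2$ remain.

On $(0,\infty)^d$ we have $F=1-\int_{|u|^2\le t}\varphi\,du$, where $\varphi$ is the density of $\mathcal N(0,\operatorname{diag}w)$. Put $q_i=u_i^2/w_i$, and let $\langle f\rangle$ be the surface integral of $f\varphi/(2\sqrt t)$ over the sphere $|u|^2=t$. Subscripts on $F$ denote partial derivatives. Since
\[
\partial_{w_i}\varphi=\tfrac12\partial_{u_i}^2\varphi=\frac{q_i-1}{2w_i}\,\varphi,
\]
the divergence theorem and one more differentiation give
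\begin{equation}\label{eq:der}
F_i=\langle q_i\rangle,\qquad 2w_jF_{ij}=\langle q_iq_j\rangle-(1+2\cdot\mathbf 1_{i=j})F_i .
\end{equation}
At the maximizer all $F_i$ equal the same $c>0$, and $F_{ii}+F_{jj}\le2F_{ij}$.

We claim that $F_{ij}\le0$ there for $i\ne j$. If $w_i\ne w_j$, then \eqref{eq:der} gives $w_jF_{ij}=w_iF_{ij}$, so $F_{ij}=0$. If $w_i=w_j$, rotational symmetry in the $(u_i,u_j)$ plane gives $\langle q_i^2\rangle=\langle q_j^2\rangle=3\langle q_iq_j\rangle$, because $\cos^4$ and $\cos^2\sin^2$ have means $3/8$ and $1/8$. Then $F_{ii}=F_{jj}=3F_{ij}$, so $6F_{ij}\le2F_{ij}$, which proves the claim.

Multiply the second identity in \eqref{eq:der} by $w_j$ and sum over $j$. As $\sum_jw_jq_j=t$ on the sphere, and $t-1>1\ge w_1+w_2$,
\[
2w_i^2F_{ii}\ \ge\ 2\sum_jw_j^2F_{ij}=(t-1-2w_i)\,c\ >\ (w_1+w_2-2w_i)\,c .
\]
Hence $F_{11}+F_{22}>\frac c2(w_2-w_1)(w_1^{-2}-w_2^{-2})\ge0$. This contradicts $F_{11}+F_{22}\le2F_{12}\le0$, so the maximum is attained at a vertex.
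\end{proof}

\begin{theorem}[Perturbation bound]\label{thm:norm}
Let $\delta\le\delta_0:=2(1-\Phi(\sqrt2))=0.157\ldots$. Then $\|\hat\Sigma-\Sigma\|_2\le\|\hat\Sigma-\Sigma\|_F\le\etr$ at level $1-\delta$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cov}, $|U(\hat\Sigma-\Sigma)|^2/\Tr\hat C$ converges in law to $\sum_iw_ig_i^2$, where the $w_i$ are the eigenvalues of $\Gamma/\Tr\Gamma$. The limit has no atoms. Apply Lemma~\ref{lem:tail} with $t=z^2\ge2$, and use $\|A\|_F^2\le2|U(A)|^2$.
\end{proof}

\section{Bounding the eigenvalues and eigenvectors}\label{sec:vec}

For symmetric $S$, let $\lambda_1(S)\le\dots\le\lambda_p(S)$ be its eigenvalues and $v_i(S)$ corresponding orthonormal eigenvectors. Let $V_{ij}(S)$ be the $j$th entry of $v_i(S)$, and let $M_j(S)$ be $S$ without its $j$th row and column. Hats denote values at $\hat\Sigma$. Given $i$ and $j$, put $a_k=|\hat\lambda_i-\lambda_k(\hat M_j)|$ and $b_k=|\hat\lambda_i-\hat\lambda_k|$. With $x_+=\max(x,0)$, the bounds of PTBB are
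\[
\beta_{ij}=\frac{\prod_{k=1}^{p-1}(a_k-2\varepsilon)_+}{\prod_{k\ne i}(b_k+2\varepsilon)},\qquad
\alpha_{ij}=\min\left\{1,\ \frac{\prod_{k=1}^{p-1}(a_k+2\varepsilon)}{\prod_{k\ne i}(b_k-2\varepsilon)_+}\right\},
\]
where a zero denominator means $\beta_{ij}=0$ or $\alpha_{ij}=1$, respectively.

\begin{proposition}[Proposition~1 of PTBB]\label{prop:vec}
For all $S\in\Ball(\varepsilon)$ and all $i,j$, we have $|\lambda_i(S)-\hat\lambda_i|\le\varepsilon$ and $\beta_{ij}\le V_{ij}(S)^2\le\alpha_{ij}$.
\end{proposition}

\begin{proof}
The quadratic forms of $S$ and $\hat\Sigma$ differ by at most $\varepsilon$ on unit vectors, in particular on those orthogonal to $e_j$. By the formula $\lambda_k(S)=\min_{\dim L=k}\max_{v\in L,|v|=1}v^TSv$, their eigenvalues differ by at most $\varepsilon$, and so do those of their minors. Computing in an eigenbasis of $S$ gives
\begin{equation}\label{eq:adj}
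\adj(\lambda_iI-S)=v_iv_i^T\prod_{k\ne i}(\lambda_i-\lambda_k).
\end{equation}
The $(j,j)$ entry on the left is $\det(\lambda_iI-M_j)$, so
\begin{equation}\label{eq:id}
\prod_{k=1}^{p-1}|\lambda_i-\lambda_k(M_j)|=V_{ij}^2\prod_{k\ne i}|\lambda_i-\lambda_k| .
\end{equation}
The factors of the two products are within $2\varepsilon$ of $a_k$ and $b_k$, respectively, and $V_{ij}^2\le1$.
\end{proof}

PTBB print population gaps in place of $b_k$ in the denominator of $\beta_{ij}$. That version follows from \eqref{eq:id} in the same way.

Signed bounds require an orientation, and we choose $v_i(S)^T\hat v_i\ge0$. Let $I_{ij}=\sign(\hat V_{ij})\cdot[\sqrt{\beta_{ij}},\sqrt{\alpha_{ij}}]$ if $\beta_{ij}>0$, and $I_{ij}=[-\sqrt{\alpha_{ij}},\sqrt{\alpha_{ij}}]$ otherwise.

\begin{corollary}\label{cor:sign}
For all $S\in\Ball(\varepsilon)$ and all $i,j$, we have $V_{ij}(S)\in I_{ij}$.
\end{corollary}

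\begin{proof}
Only the sign is at issue, so let $\beta_{ij}>0$. The left side of \eqref{eq:id} is then positive on $\Ball(\varepsilon)$, so $\lambda_i(S)$ is simple and $V_{ij}(S)\ne0$ there. Every $b_k$ with $k\neq i$ exceeds $2\varepsilon$, since otherwise replacing $\hat\lambda_i$ and its nearest neighbor by their average would make $\lambda_i$ multiple within the ball. The unit eigenvector $v(S)$ for $\lambda_i(S)$ whose $j$th entry has the sign of $\hat V_{ij}$ is continuous in $S$ by \eqref{eq:adj}. It is never orthogonal to $\hat v_i$, as that would give
\[
2\varepsilon<|(\hat\Sigma-\hat\lambda_iI)v|\le\|\hat\Sigma-S\|_2+|\lambda_i(S)-\hat\lambda_i|\le2\varepsilon .
\]
The ball is connected and $v(\hat\Sigma)=\hat v_i$, so $v(S)^T\hat v_i>0$ throughout. Thus $v(S)=v_i(S)$.
\end{proof}

\begin{theorem}[Confidence intervals for the eigendecomposition]\label{thm:vec}
Consider the statements $|\lambda_i(\Sigma)-\hat\lambda_i|\le\varepsilon$ and $V_{ij}(\Sigma)\in I_{ij}$.
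\begin{enumerate}
\item[(a)] If $\varepsilon=\eeig$, $\delta\in(0,1)$ and $\lambda_i(\Sigma)$ is simple, each statement holds at level $1-\delta$.
\item[(b)] If $\varepsilon=\etr$ and $\delta\le\delta_0$, they hold simultaneously for all $i,j$ at level $1-\delta$, whatever the multiplicities.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Theorem~\ref{thm:norm} by taking $S=\Sigma$ in Proposition~\ref{prop:vec} and Corollary~\ref{cor:sign}.

In (a), $\lambda_i(S)$ is a simple root of the characteristic polynomial, hence smooth near $\Sigma$, and by \eqref{eq:adj} so are the two branches $\pm v_i(S)$. With probability tending to one, our orientation selects the same branch on all of $\Ball(\eeig)\cup\{\Sigma\}$. The gradient of $\lambda_i$ is non-zero because $\lambda_i(\Sigma+sI)=\lambda_i(\Sigma)+s$. If $V_{ij}(\Sigma)^2<1$, the gradient of $V_{ij}$ is non-zero too: conjugating $\Sigma$ by rotations of the plane spanned by $v_i$ and $e_j$ changes $V_{ij}$ at the rate $(1-V_{ij}^2)^{1/2}$. Now apply Proposition~\ref{prop:vec} and Corollary~\ref{cor:sign} to the matrix $S$ given by Lemma~\ref{lem:one}.

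There remains the case $V_{ij}(\Sigma)^2=1$. Then $V_{ij}(\Sigma)$ is an endpoint of $I_{ij}$ whenever $\alpha_{ij}=1$, which always holds if $p=1$. Otherwise fix $k\ne i$. By \eqref{eq:id} for $\hat\Sigma$, we have $\alpha_{ij}\ge\min\{1,\hat V_{ij}^2(1+2\eeig/b_k)\}$. The smooth function $V_{ij}^2$ is maximal at $\Sigma$, so $\hat V_{ij}^2=1-O_P(n^{-1})$, whereas $\sqrt n\,\eeig/b_k$ has a positive limit. Hence $\alpha_{ij}=1$ with probability tending to one.
\end{proof}

\section{Bounding the precision matrix}\label{sec:prec}

Assume that $\Sigma$ is invertible. For either radius, $\hat\lambda_1>\varepsilon$ with probability tending to one. On this event put $\hat\Theta=\hat\Sigma^{-1}$ and $\rho(\varepsilon)=\varepsilon/\big(\hat\lambda_1(\hat\lambda_1-\varepsilon)\big)$, which is the threshold of PTBB.

\begin{proposition}\label{prop:prec}
If $\hat\lambda_1>\varepsilon$, then $\|\hat\Theta-S^{-1}\|_2\le\rho(\varepsilon)$ for all $S\in\Ball(\varepsilon)$.
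\end{proposition}

\begin{proof}
We have $\lambda_1(S)\ge\hat\lambda_1-\varepsilon$ and $\hat\Theta-S^{-1}=\hat\Theta(S-\hat\Sigma)S^{-1}$.
\end{proof}

\begin{theorem}[Confidence intervals for the precision matrix]\label{thm:prec}
\leavevmode
\begin{enumerate}
\item[(a)] For each $i,j$ and every $\delta\in(0,1)$, $|\hat\Theta_{ij}-\Theta_{ij}|\le\rho(\eeig)$ at level $1-\delta$.
\item[(b)] For $\delta\le\delta_0$, $\|\hat\Theta-\Theta\|_2\le\rho(\etr)$ at level $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Inversion is a diffeomorphism of the positive definite cone, so $\psi(S)=(S^{-1})_{ij}$ has non-zero gradient. Combine Proposition~\ref{prop:prec} with Lemma~\ref{lem:one} for (a), and with Theorem~\ref{thm:norm} for (b).
\end{proof}

By (a), the test that rejects $\Theta_{ij}=0$ when $|\hat\Theta_{ij}|>\rho(\eeig)$ has asymptotic level at most $\delta$. It is consistent because $\rho(\eeig)=O_P(n^{-1/2})$.

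\section{Counterexamples}\label{sec:ex}

\paragraph{The eigenvalue radius does not bound the norm.}
Let $X\sim\mathcal N(0,I_p)$. The entries of $U(G)$ are independent, with variance $2$ on the diagonal of $G$ and $1$ off it. Thus $\sqrt n\,\eeig\to2z$, and $\|G\|_2\ge|Ge_1|$ gives
\[
\limsup_{n\to\infty}\Pr\big(\|\hat\Sigma-\Sigma\|_2\le\eeig\big)\le\Pr(\chi^2_p\le4z^2).
\]
For $\delta=0.05$ the right side is below $0.95$ when $p=9$, and below $0.025$ when $p=30$. This refutes the first inequality in Lemma~1 of PTBB. Their bound $\|\hat\Theta-\Theta\|_2\le\rho(\eeig)$ fails equally, since $\sqrt n(\hat\Theta-I)\to-G$ in law and $\sqrt n\,\rho(\eeig)\to2z$. Also, $\hat\lambda_p\ge\max_i\hat\Sigma_{ii}$, so the interval for $\lambda_p$ has limiting coverage at most $\Phi(\sqrt2z)^p$. Simplicity of the eigenvalue therefore cannot be dropped from Theorem~\ref{thm:vec}(a).

\paragraph{The trace radius needs a restriction on $\delta$.}
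Take $p=2$ above, so that $\sqrt n\,\etr\to\sqrt{10}\,z$. The two diagonal entries show that the limiting probability of $\|\hat\Sigma-\Sigma\|_2\le\etr$ is at most $\Pr(|g|\le\sqrt5z)^2=O(z^2)$. For $\delta$ near $1$ this is less than $1-\delta\sim z\sqrt{2/\pi}$.

\paragraph{Finite variance is not enough.}
PTBB state that no higher moments are required. Let $p=1$, and let $X$ be symmetric with $W=X^2$ satisfying $\Pr(W>s)=e/(s\log^2s)$ for $s\ge e$. Then $\Sigma=\E W<\infty$. Put $L=\log n$ and $\tau=nL^{-3/2}$. Integrating the tail gives, for large $n$,
\[
n\Pr(W>\tau)\to0,\qquad \E[W\mathbf 1_{W>\tau}]\ge e/L,\qquad \E[W^2\mathbf 1_{W\le\tau}]=O(nL^{-7/2}).
\]
With probability tending to one no $x_r^2$ exceeds $\tau$. Chebyshev's inequality for the truncated variables then gives $\hat\Sigma\le\frac1{n-1}\sum_rx_r^2\le\Sigma-e/L+O_P(L^{-7/4})$, and Markov's inequality gives $\hat C\le16n^{-2}\sum_rx_r^4=O_P(L^{-7/2})$. Both radii are thus $O_P(L^{-7/4})$, and the coverage of $[\hat\Sigma-\varepsilon,\hat\Sigma+\varepsilon]$ tends to zero.

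\section{Discussion and conclusions}

The entrywise intervals and the test of PTBB are asymptotically valid with their original constants. The proof needs one decomposition of $\hat\Sigma$, two deterministic matrix bounds and the intermediate value theorem. It involves no enumeration of index patterns, no general theory of U-statistics and no bound on the norm of a Gaussian vector. Simultaneous coverage does use such a bound, and Lemma~\ref{lem:tail} supplies it by elementary calculus.

The results have limitations. Coverage is asymptotic, for a fixed distribution and dimension. The orthonormality refinements of PTBB combine several intervals, so our argument supports them only in the simultaneous setting of Theorem~\ref{thm:vec}(b). Finally, $\delta_0$ covers the customary levels but is not optimal. \citet{SB} show that the inequality of Lemma~\ref{lem:tail} holds for all $t\ge1.54$. Quoting their theorem extends Theorem~\ref{thm:norm} and both parts (b) to $\delta\le0.214$, a range that our short proof does not reach.

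\appendix

\section{An exactly unbiased estimator in linear time}\label{app}

Theorem~2 of PTBB speaks of unbiased estimates, so we record one; compare \citet{Browne}. Fix $i,j,k,l$ and $n\ge4$, and put $M=m_{ijkl}$, $A=m_{ij}m_{kl}$ and $D=m_{ik}m_{jl}+m_{il}m_{jk}$. Then
\begin{equation}\label{eq:unb}
\frac{n}{(n-2)(n-3)}\left(M-A+\frac{2A}{(n-1)^2}-\frac{D}{n-1}\right)
\end{equation}
is unbiased for $\Cov(\hat\Sigma_{ij},\hat\Sigma_{kl})$.

To see this, let $f_{rs}=h_{ij}(x_r,x_s)$ and $f'_{rs}=h_{kl}(x_r,x_s)$, which vanish for $r=s$. Let $T$ be the sum of $f_{rs}f'_{uv}$ over distinct $r,s,u,v$. Each term has mean $\Sigma_{ij}\Sigma_{kl}$, so $\hat\Sigma_{ij}\hat\Sigma_{kl}-T/\big(n(n-1)(n-2)(n-3)\big)$ is unbiased. Since $\sum_r\hat y_r=0$, we have $\sum_sf_{rs}=\frac n2(\hat y_{ri}\hat y_{rj}+m_{ij})$, and inclusion--exclusion gives
\begin{align*}
T&=\sum_{r,s}f_{rs}\sum_{u,v}f'_{uv}-4\sum_{r,s,v}f_{rs}f'_{rv}+2\sum_{r,s}f_{rs}f'_{rs}\\
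&=n^4A-n^3(M+3A)+n^2(M+A+D).
\end{align*}
Substituting this and $\hat\Sigma_{ij}\hat\Sigma_{kl}=n^2A/(n-1)^2$ yields \eqref{eq:unb}. The estimator is symmetric in the observations. By \citet{Halmos}, it therefore has the least variance among estimators that are unbiased for every distribution with finite fourth moments.

\end{document}
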